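# Near-Linear Speedup in κ^{1/2+ε} Rounds and Õ(d) Uplink Bits for Large Homogeneous Strongly Convex Federated Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimization pays for communication in rounds and in bits. Existing accelerated methods that keep a linear speedup in the number of clients $M$ upload about $d\sqrt\kappa$ bits per client, where $d$ is the dimension and $\kappa$ the condition number. We show that for large problems the factor $\sqrt\kappa$ can be removed at almost no cost in rounds.

The setting is homogeneous, smooth and $\mu$-strongly convex, with gradient variance at most $\sigma^2$. For every fixed $\varepsilon>0$, our method reaches error $\tilde{\mathcal O}(\sigma^2/(\mu MT))$ with $T$ gradient calls per client and $\tilde{\mathcal O}(\kappa^{1/2+\varepsilon})$ rounds, provided $T$ is at least the number of rounds and $MT=\tilde\Omega(\kappa)$. Over the whole run, each client uploads $\tilde{\mathcal O}(d+d\sqrt\kappa/M+\kappa^{1/2+\varepsilon})$ bits in expectation. For $M\ge\sqrt\kappa$ and $d\ge\kappa^{1/2+\varepsilon}$ this is $\tilde{\mathcal O}(d)$, which is needed even to estimate a mean. The method uses shared randomness and client memory, and places no limit on the downlink or on arithmetic.

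## 1 Introduction

In federated learning, $M$ clients train a model through a server without sharing their data. A method has *linear speedup* if the clients, making $T$ gradient calls each, do as well as one machine making $MT$ calls. A central question is how little communication this requires.

Acceleration reduces the number of rounds. Yuan and Ma (2020) showed that $\tilde{\mathcal O}(M^{1/3})$ rounds suffice for accelerated federated averaging at a fixed condition number. When $\kappa$ is tracked, the optimal number is $\tilde\Theta(\sqrt\kappa)$ (Woodworth et al., 2021).

Quantization shortens each message. Youn, Kumar and Abernethy (2022) combined the two techniques in FedAQ and compared methods by the rounds and bits needed for linear speedup. The two savings conflict, however. A quantizer with relative variance $q$ shortens messages by a factor of about $1+q$, but the error bound of FedAQ grows by that factor. Error compensation can move the factor into the number of rounds (He et al., 2023). In neither case does the total for linear speedup fall below $d\sqrt\kappa$.

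| Method | Rounds for linear speedup | Total uplink bits per client |
|---|---|---|
| FedAQ (Youn et al., 2022) | $\kappa^{2/3}M^{1/3}$ | $d\kappa^{2/3}M^{1/3}$ |
| Compressed accelerated minibatch SGD (He et al., 2023) | $\sqrt\kappa$ | $d\sqrt\kappa$ |
| **FedTQ** (Theorem 4.3) | $\kappa^{1/2+\varepsilon}$ | $d+d\sqrt\kappa/M+\kappa^{1/2+\varepsilon}$ |
| Known lower bounds (Remark 4.5) | $\sqrt\kappa$ | $d$ |

Table 1: Homogeneous strongly convex problems with large $T$. Logarithms are omitted, including in the speedup. The dependence of FedAQ on $\kappa$ is read off from term II of its Corollary 4.1.

We propose **Fed**erated optimization with **T**hermalized **Q**uantization (FedTQ) and make the following contributions.

1. **Rounds and bits can be almost optimal together.** For $M\ge\sqrt\kappa$ and $d\ge\kappa^{1/2+\varepsilon}$, an entire accelerated run costs each client polylogarithmically many bits per coordinate. The objective and oracle are those of Youn et al. Individual sample losses need not be smooth or convex.

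2. **Many noisy steps can be simulated in few noisy rounds.** We treat quantization error as the heat bath of a Hamiltonian system. This requires very small steps, which would normally destroy acceleration. Lemma 4.2 samples a whole block of steps to any fixed polynomial accuracy in $\mathcal O(\log\kappa)$ rounds. Its messages are more precise than those of the dynamics only by a polylogarithmic factor.

## 2 Problem setup

We minimize $F(w)=\mathbb E_{z\sim\mathcal D}[f(w;z)]$ over $\mathbb R^d$. All clients sample from $\mathcal D$.

In each of $K$ rounds, the server broadcasts, every client makes $\tau$ oracle calls on fresh samples, and every client uploads a prefix-free bit string. Thus $T=K\tau$. Clients keep state and share randomness with the server. We count only oracle calls, rounds and uplink bits.

### 2.1 Assumptions

**Assumption 2.1.** $F$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

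**Assumption 2.2.** For all $w$, $\mathbb E\nabla f(w;z)=\nabla F(w)$ and $\mathbb E|\nabla f(w;z)-\nabla F(w)|^2\le\sigma^2$.

The server knows $\mu,L,\sigma$ and a positive bound $\Delta\ge F(w_0)-F^*$.

### 2.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and $\mathcal W$ for the 2-Wasserstein distance. Unless stated otherwise, $Z$ is a fresh standard Gaussian array.

Fix $\varepsilon\in(0,\frac12]$. Constants $C$ depend only on $\varepsilon$, and $A\lesssim B$ means $A\le C\log^C(\kappa)B$. When a hypothesis uses $\lesssim$, the constants in the conclusion depend on those in the hypothesis. By increasing $L$, we may assume that $\kappa$ exceeds any given constant.

We use the chain rule, convexity and data processing for relative entropy, and the following standard facts:

- **(F1)** $\mathcal W(Y,Z)^2\le2\,\mathrm{KL}(Y\|Z)$ (Talagrand, 1996).
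- **(F2)** $\mathrm{KL}(Y+Z\|Y'+Z)\le\frac12\mathcal W(Y,Y')^2$.
- **(F3)** $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$.

## 3 FedTQ algorithm

FedTQ runs in epochs and is summarized in Appx. B. An epoch has a temperature $\theta>0$ and works with
$$U(x)=\frac{F(\sqrt{\theta/L}\,x)-F^*}{\theta},\qquad \phi=\nabla U,\qquad \phi_t(x)=\mathbb E\,\phi(x+\sqrt t\,Z).$$
The field $\phi$ is 1-Lipschitz, and its oracle has variance at most $\bar\sigma^2=\sigma^2/(\theta L)$.

Let $\bar U$ be $\mathbb E\,U(\cdot+Z)$ minus its minimum. It is 1-smooth and $1/\kappa$-strongly convex, with $\nabla\bar U=\phi_1$ and $|\bar U-U|\le d/2$. Set
$$J=\lceil2\log_2\kappa\rceil,\quad N=2^J,\quad \delta=\frac{J\sqrt\kappa}{N},\quad \gamma=\frac1{8(J+1)},\quad r=\lceil2/\varepsilon\rceil .$$
Choose a power of two $n$ with $\alpha:=n\delta\in(\frac12\kappa^{-\varepsilon/2},\kappa^{-\varepsilon/2}]$, and put $\nu=\alpha/\sqrt{M\tau}$.

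### 3.1 Reference dynamics

The server starts from $x_0=x_{\rm in}+Z$ and independent standard Gaussian momenta $\tilde p_0,\dots,\tilde p_J\in\mathbb R^d$. Step $i=1,\dots,N$ first sets $x_i=x_{i-1}+\delta\tilde p_0$. Then, for each $j<J$ with $2^j\mid i$, in increasing order, it performs the *exchange*
$$(\tilde p_j,\tilde p_{j+1})\leftarrow\Big(\frac{\tilde p_j+\tilde p_{j+1}}2+\frac{X_{ij}}{\sqrt2},\ \frac{\tilde p_j+\tilde p_{j+1}}2-\frac{X_{ij}}{\sqrt2}\Big).\tag{1}$$
The epoch returns $\bar x=\frac1N\sum_{i=1}^Nx_i$.

To specify the inputs $X_{ij}$, define
$$g_i=\nabla\bar U(x_i),\qquad I_{ij}=\big(2^{j+1}\lfloor(i-1)/2^{j+1}\rfloor,\ i\big],\qquad A_{ij}=-\delta\sum_{i'\in I_{ij}}g_{i'}.$$
Every step lies in at most $2J$ of these intervals. Under the *reference law*,
$$X_{ij}=A_{ij}/\sqrt2+W_{ij}\tag{2}$$
with independent standard Gaussians $W_{ij}$. Short sums are therefore needed only at a very low signal-to-noise ratio, and long sums are needed rarely.

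### 3.2 Communication with quantization

**Lemma 3.1.** A client holding an array $v$ can send $\mathcal O(1+|v|^2/M)$ expected bits from which the server decodes an exact sample of $\mathcal N(v,MI)$.

By averaging the decoded samples, the server obtains $\frac1M\sum_mv_m+Z$, where $Z$ is independent of the $v_m$ and of the past.

### 3.3 Many steps in few rounds

We cut the epoch into blocks of $n$ steps. Call $X_{ij}$ *outer* if $n\mid i$ and *inner* otherwise. The inner variables of a block determine all its positions. They will be sampled together, using the following objects.

**Definition 3.2.** A *layer* is a map $\Psi:\mathbb R^{D\times d}\to\mathbb R^{D'\times d}$ of the form
$$\Psi(u)=\mathbb E_\iota\big[b_\iota\otimes\phi_{t_\iota}(w_\iota+a_\iota^\top u)\big].$$
Here $(a_\iota,b_\iota,w_\iota,t_\iota)\in\mathbb R^D\times\mathbb R^{D'}\times\mathbb R^d\times[\frac12,1]$ has a law known to the server. The *gain* of the layer is $\sup|a_\iota|$, its *weight* is $\sup|b_\iota|$, and its *size* is $(\mathbb E_\iota|\phi(w_\iota)|^2)^{1/2}$.

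A layer $\Phi$ with $D=D'$ is *causal* if, for every $\iota$, the support of $a_\iota$ lies strictly before that of $b_\iota$. In that case $\pi_\Phi$ denotes the law of the solution of $X=W+\Phi(X)$ for standard Gaussian $W$. Given the past, the inner variables of a block have such a reference law (Proposition E.2).

A *query* to a layer of weight at most $\beta$ and size at most $G$ takes one round. Each client draws $\tau$ independent pairs $(\iota,Z)$, calls the oracle at $w_\iota+\sqrt{t_\iota}Z$, averages $b_\iota\otimes(\text{answer})$, and applies Lemma 3.1. The server obtains
$$\Psi(0)+e+Z,\qquad \|e\|\le\bar e:=\frac{\beta(\bar\sigma+G+\sqrt d)}{\sqrt{M\tau}}.\tag{3}$$
The expected cost per client is $\mathcal O(1+\bar e^2+\beta^2(G+\sqrt d)^2/M)$ bits.

## 4 Convergence analysis

Whatever the law of the $X_{ij}$, define $W_{ij}$ by (2). The *true momenta* $p_j$ start at $\tilde p_j$. In step $i$ they undergo the kick $p_0\leftarrow p_0-\delta g_i$, followed by the exchanges (1) with $W_{ij}$ in place of $X_{ij}$. Our potential is the energy after step $i$:
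$$\mathcal E_i=\bar U(x_i)+\frac12\sum_{j=0}^J|p_j|^2,\qquad \bar{\mathcal E}=\max_{0\le i\le N}\mathbb E\,\mathcal E_i .$$

The proof has three parts. Any process close to the reference law makes progress (Lemma 4.1). Few queries suffice to stay close to that law (Lemma 4.2). Lowering the temperature between epochs then gives the rate (Theorem 4.3).

**Lemma 4.1.** Suppose the $X_{ij}$ have finite second moments. Let $\mathcal R$ be the relative entropy, with respect to the reference law, of their joint law with the initial state. Then
$$\mathbb E\,\bar U(\bar x)\le(1-4\gamma)\bar{\mathcal E},\qquad (1-\tfrac32\gamma)\bar{\mathcal E}\le\bar U(x_{\rm in})+\mathcal R+J^2d .$$

**Lemma 4.2.** Let $\Phi$ be a causal layer with $D\le2N$, $t_\iota=1$, gain and weight $\lesssim\alpha$, and size $G$. Put $\Gamma=G+\sqrt d+\nu\bar\sigma$. Using $C\log\kappa$ queries, each of weight $\lesssim\alpha$ and root-mean-square size $\lesssim\Gamma$, the server can produce $\hat X$ with
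$$\mathrm{KL}(\hat X\|\pi_\Phi)\lesssim\alpha^{2r}\Gamma^2+\nu^2(\bar\sigma^2+\Gamma^2).$$
The server need not know $G$.

**Theorem 4.3.** For every $\varepsilon\in(0,\frac12]$ there is a constant $C$ with the following property. Let Assumptions 2.1 and 2.2 hold and put $\Lambda=C\log^C(e\kappa)$. There is an integer $K_0\le C\kappa^{1/2+\varepsilon}$, depending only on $\kappa$ and $\varepsilon$, such that for all integers $S,\tau\ge1$ with $K=SK_0$, $T=K\tau$ and $MT\ge\Lambda S\kappa$, FedTQ yields
$$\mathbb E F(\hat w)-F^*\le e^{-S}\Delta+\frac{\Lambda S\sigma^2}{\mu MT}.$$
The expected total number of bits uploaded by each client is at most
$$\Lambda Sd\Big(1+\frac{\sqrt\kappa}{M}\Big)+CK .$$
If the server may also make $\tau$ oracle calls per round and broadcast before the uploads, the term $\sqrt\kappa/M$ can be dropped.

**Corollary 4.4.** *(Simplified form of Theorem 4.3.)* Let $\sigma>0$ and $S=\lceil\log(e+\mu MT\Delta/\sigma^2)\rceil$. Suppose $M\ge\sqrt\kappa$, $d\ge\kappa^{1/2+\varepsilon}$, $T\ge SK_0$ and $MT\ge2\Lambda S\kappa$. With $\tau=\lfloor T/(SK_0)\rfloor$, FedTQ has error $\tilde{\mathcal O}(\sigma^2/(\mu MT))$, uses $\tilde{\mathcal O}(\kappa^{1/2+\varepsilon})$ rounds, and uploads $\tilde{\mathcal O}(d)$ expected bits per client.

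**Remark 4.5.** Known lower bounds nearly match both costs. Suppose a method guarantees error $A\sigma^2/(\mu MT)$, where $1\le A\le cM$ for a small constant $c$, $\kappa\ge2$ and $\Delta\ge\kappa\sigma^2/(\mu T)$.

*Rounds.* In high dimension, Theorem 1 of Woodworth et al. (2021) gives a convex $H$-smooth problem, with a minimizer of norm at most $B$, on which the error is
$$\Omega\Big(\min\Big\{\frac{HB^2}{K^2\log^2M},\frac{\sigma B}{\sqrt T}\Big\}\Big).$$
Take $H=L-\mu$ and $\mu B^2=A\sigma^2/(\mu MT)$, and run the method after adding $\frac\mu2|w|^2$. Its error on the original problem is at most $\frac32\mu B^2$, while $\sigma B/\sqrt T=\mu B^2\sqrt{M/A}$. Hence $K=\Omega(\sqrt\kappa/\log M)$.

*Bits.* The loss $\frac\mu2|w-z|^2$ with Gaussian $z$ gives distributed mean estimation. Even with interaction, this accuracy requires $\Omega(d/A)$ bits per client on average (Braverman et al., 2016; Barnes et al., 2020).

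## A Related works

Quantized federated averaging was analyzed by Reisizadeh et al. (2020) and Haddadpour et al. (2021), and accelerated by Youn et al. (2022). With exact gradients, Li et al. (2020) showed that independent compressors can save total communication in an accelerated method. With stochastic gradients, He et al. (2023) and Gao et al. (2025) obtain accelerated rates whose round counts grow with the compression level. Lower bounds for worst-case compressors do not apply here, because we use the exact law of the quantization error.

The closest work on total uplink that we know is the double-momentum method of arXiv:2612.32490. For smooth convex problems it lets the compression level grow with the number of rounds, but its round count is that of unaccelerated minibatch SGD.

Several of our tools are borrowed:

- Noisy dyadic sums come from private continual counting (Dwork et al., 2010; Chan et al., 2011). Kairouz et al. (2021) used them in optimization.
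- The exchange (1) is a momentum-conserving thermostat in the style of Lowe (1999).
- Lemma 3.1 is a version of channel simulation (Harsha et al., 2010). Hegazy et al. (2024) apply exactly Gaussian compression to federated learning and Langevin dynamics.
- Lemma 4.2 uses stochastic localization (Eldan, 2013).
- Proposition D.3 centers a noisy evaluation by a Gaussian-preserving flow inside a recursion. We recall this idea from a manuscript on log-concave sampling with exact queries (OpenAI, 2026; cited from memory). We use none of its results.

## B Algorithm details

**Algorithm 1** (FedTQ). For epochs $e=0,\dots,S/\gamma-1$:

1. Rescale with the temperature $\theta_e$ of Appx. E.2. Initialize as in Section 3.1 from the previous output, or from $w_0$ if $e=0$.
2. For each block:
   - (a) The server samples the inner variables by Lemma 4.2 and computes the positions $x_i$ of the block.
   - (b) In one more round, client $m$ makes $\tau$ oracle calls. Each is at $x_i+Z$, with a fresh $Z$ and a fresh uniform index $i$ in the block. The client stores $\hat g_i^m=\frac n\tau\sum(\text{answers with index }i)$.
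   - (c) For the outer variables at the end of the block, it sends the array $\big(-\frac\delta{\sqrt2}\sum_{i'\in I_{ij}}\hat g^m_{i'}\big)_j$ by Lemma 3.1. The server uses the average as $(X_{ij})_j$.
3. Output $\bar x$ in the original units.

*Proof of Lemma 3.1.* Let $P=\mathcal N(v,MI)$, $Q=\mathcal N(0,MI)$, $\ell=\max\{0,\lceil\log_2\frac{dP}{dQ}\rceil\}$ and $\pi_k=P(\ell=k)$. The client privately draws $k\sim\pi$. It then samples $P(\cdot\mid\ell=k)$ by rejection from a fresh shared i.i.d. sequence with law $Q$, using the density ratio bound $2^k/\pi_k$. The accepted point has law $P$.

The client sends its index in the Elias gamma code. By Jensen's inequality, the expected length is at most $2\,\mathbb E[k+\log_2(1/\pi_k)]+1$. This is at most $4\,\mathbb Ek+3$, because the entropy of $k$ is at most $\mathbb Ek+1$. Under $P$, $\log\frac{dP}{dQ}\sim\mathcal N(\frac{|v|^2}{2M},\frac{|v|^2}M)$, so $\mathbb Ek=\mathcal O(1+|v|^2/M)$. ∎

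## C Proof of Lemma 4.1

**Proposition C.1.** After step $i$, $p_j=\tilde p_j$ for every $j<J$ with $2^j\mid i$. In particular, the position always moves with the true momentum $p_0$.

*Proof of Proposition C.1.* Call $p_j-\tilde p_j$ the backlog at level $j$. We claim that, just before exchange $(i,j)$, the backlogs at levels $j$ and $j+1$ sum to $A_{ij}$. Given the claim, (1) and (2) show that afterwards they equal $0$ and $A_{ij}$.

Assume the claim for all earlier exchanges. At the left endpoint of $I_{ij}$, levels $0,\dots,j+1$ had no backlog. Level $j+1$ has not exchanged with a higher level since then, so these levels now hold $A_{ij}$ in total. The levels below $j$ have just been cleared, which proves the claim. ∎

*Proof of Lemma 4.1.* **Energy bound.** On the space of all $(x,p,W)$, let $\Pi$ be the probability measure with density proportional to $e^{-\mathcal H}$, where $\mathcal H=\mathcal E+\frac12|W|^2$.

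We have $\int e^{-\bar U}\le(2\pi\kappa)^{d/2}$ and $\mathbb E\,\bar U(x_0)\le\bar U(x_{\rm in})+d/2$. Given the initial state, $X\mapsto W$ is a bijection. By the chain rule, the initial law of $(x,p,W)$ therefore has relative entropy at most $\bar U(x_{\rm in})+\frac d2\log\kappa+\mathcal R$ with respect to $\Pi$.

View an exchange as swapping $W_{ij}$ with $(p_j-p_{j+1})/\sqrt2$. This preserves volume and $\mathcal H$. The position update and the kick are shears, so they also preserve volume. By convexity, together they increase $\mathcal H$ by at most
$$\delta\langle g_i,p_0\rangle+\tfrac12|p_0-\delta g_i|^2-\tfrac12|p_0|^2=\tfrac12\delta^2|g_i|^2\le\delta^2\bar U(x_i).$$
Under a volume-preserving bijection, relative entropy with respect to $\Pi$ changes by the expected change in $\mathcal H$. Its increase up to any step is thus at most $N\delta^2\bar{\mathcal E}\le\frac\gamma2\bar{\mathcal E}$.

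The energy is a convex function on $\mathbb R^{(J+2)d}$ with minimum zero. Scaling about its minimizer gives $\int e^{-\gamma\mathcal E}\le\gamma^{-(J+2)d}\int e^{-\mathcal E}$. Applying (F3) to $(1-\gamma)\mathcal E$ yields
$$(1-\gamma)\mathbb E\,\mathcal E_i\le\bar U(x_{\rm in})+\mathcal R+\tfrac\gamma2\bar{\mathcal E}+\tfrac d2\log\kappa+(J+2)d\log\tfrac1\gamma .$$
Maximizing over $i$ gives the second inequality of the lemma.

**Progress.** Let $x^*$ minimize $\bar U$. Let $P_i=\sum_jp_j$ after step $i$, and put $B_i=\langle x_i-x^*,P_i\rangle$. Exchanges conserve $P$, so $P_i=P_{i-1}-\delta g_i$. With $p_0$ taken after step $i-1$,
$$\bar U(x_i)\le\langle g_i,x_i-x^*\rangle=\langle p_0,P_{i-1}\rangle+\frac{B_{i-1}-B_i}{\delta}.$$
Cauchy–Schwarz and strong convexity give $\langle p_0,P_{i-1}\rangle\le J(\mathcal E_{i-1}-\bar U(x_{i-1}))$ and $|B_i|\le\sqrt{\kappa(J+1)}\,\mathcal E_i$. Summing over $i$ and using $N\delta=J\sqrt\kappa$, we get
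$$\frac{J+1}N\sum_{i=1}^N\mathbb E\,\bar U(x_i)\le\Big(J+\frac JN+\frac{2\sqrt{J+1}}J\Big)\bar{\mathcal E}\le\Big(J+\frac12\Big)\bar{\mathcal E}.$$
Jensen's inequality gives the first inequality of the lemma. ∎

## D Proof of Lemma 4.2

We first prove three propositions about layers, and then the lemma.

A layer is smooth. If it has weight at most $\beta$ and size at most $G$, then
$$|\Psi(0)|\le\beta(G+\sqrt d),\qquad|\Psi(u)-\Psi(u')|\le\beta\,\mathbb E_\iota|a_\iota^\top(u-u')|.\tag{4}$$
In particular, its Lipschitz constant is at most its gain times its weight.

Three operations preserve layers. Matrices below act on rows.

- A sum or stack of boundedly many layers is a layer, obtained by mixing their indices. Its parameters grow by at most a constant factor.
- Multiplying the output by a matrix multiplies the weight by at most the operator norm.
- Substituting $u_0+\mathsf Lu$ for $u$ multiplies the gain by at most the operator norm of $\mathsf L$, and adds at most $(\mathbb E_\iota|a_\iota^\top u_0|^2)^{1/2}$ to the size.

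Put $\eta=\alpha^{1/(2r+1)}$. All layers in this appendix satisfy $1-t_\iota\lesssim\eta$, and each construction preserves this condition.

### D.1 Hessian products and recursions

**Proposition D.1.** Fix $k\ge1$, and choose $e_0,\dots,e_k$ with $\sum_je_jj^i=\mathbf 1\{i=1\}$ for $0\le i\le k$. For $t\in[\frac34,1]$, $\varsigma\in[0,1]$ and $0<h\le\frac1{2k}$, define
$$H(x,v)=\frac1h\sum_{j=0}^ke_j\,\phi_{t-(jh\varsigma)^2}(x+jhv).$$
For every $x$, the error $H(x,v)-\nabla\phi_t(x)v$ is $C_k$-Lipschitz in $v$. For $v=\varsigma Z$, its root mean square is at most $C_kh^k\sqrt d$.

*Proof of Proposition D.1.* The first claim holds because each $\phi_{t'}$ is 1-Lipschitz. For the second, expand $\phi(x+\sqrt tZ)=\sum_{i\ge0}f_i(Z)$ by Hermite degree. Then $\sum_{i\ge1}\|f_i\|^2\le d$ and $f_1(Z)=\sqrt t\,\nabla\phi_t(x)Z$. Mehler's formula gives $\phi_{t-z^2}(x+zZ)=\sum_i(z/\sqrt t)^if_i(Z)$. The error is therefore
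$$\frac1h\sum_{i>k}\Big(\sum_je_j(jh\varsigma/\sqrt t)^i\Big)f_i(Z).$$
Each inner sum is at most $C_kh^{k+1}$ in absolute value, and the $f_i$ are orthogonal. ∎

**Proposition D.2.** Let $\Phi,\Theta_0,\dots,\Theta_{n'-1}$ be layers of gain $\lesssim\omega\le1$ and weight $\lesssim\alpha$, where $n'$ is a power of two. Suppose
$$u=\Phi(u),\qquad\chi_0=0,\qquad\chi_{i+1}=\mathsf L\chi_i+\frac{s_0}{n'}\Theta_i(u,\chi_i),$$
where $s_0$, $\log n'$ and the operator norms of all powers of $\mathsf L$ are $\lesssim1$.

Then there is a layer $\Phi'$ of gain $\lesssim\omega$ and weight $\lesssim\alpha$ whose unique fixed point gives $u$ and each $\chi_i$ through known matrices of operator norm $\lesssim1$. Its squared size is at most that of $\Phi$ plus the mean squared size of the $\Theta_i$.

*Proof of Proposition D.2.* For each dyadic interval $I\subseteq[0,n')$, put
$$u_I=\frac{s_0}{n'}\sum_{i\in I}\mathsf L^{\max I-i}\Theta_i(u,\chi_i).$$
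Then $\chi_i=\sum_I\mathsf L^{i-1-\max I}u_I$, summed over at most $1+\log_2n'$ dyadic intervals that partition $[0,i)$. Substitution gives a fixed-point equation for $(u,(u_I)_I)$. Its right side is a layer in which $i$ is drawn uniformly as part of the index. Each $i$ lies in $1+\log_2n'$ intervals, so the stated bounds hold. By (4), this layer is a contraction. ∎

### D.2 Evaluating a fixed point with Gaussian error

Iterating noisy queries would produce non-Gaussian error, because earlier noise passes through $\phi$. The next proposition removes this effect to high order.

**Proposition D.3.** Let $l,k$ be integers with $0\le l\le2r$ and $k\le l(l+1)/2$, and let $0<\omega\le\eta^{l+1}$. Let $\Phi$ have gain $\lesssim\eta^l$ and let $\Psi$ have gain $\lesssim\omega$. Suppose both have weight $\lesssim\alpha$ and size at most $G$. Let $u=\Phi(u)$, and put
$$\Gamma=G+\sqrt d+\nu\bar\sigma,\qquad E=\nu(\bar\sigma+\Gamma).$$
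Using $C$ queries, each of weight $\lesssim\alpha$ and root-mean-square size $\lesssim\Gamma$, the server can produce $\hat Y$ with
$$\mathcal W(\hat Y,\Psi(u)+Z)\lesssim\omega\eta^k\Gamma+E .$$
In particular, if both gains are $\lesssim\alpha$, then $l=2r$ and $k=r(2r+1)$ give error $\lesssim\alpha^r\Gamma+E$.

*Proof of Proposition D.3.* By (4), $|u|\lesssim\alpha\Gamma$. Also $E\le2\Gamma$. We use induction on $k$. For $k\le0$, one query to $\Psi$ suffices, by (3) and (4).

Let $k\ge1$, so that $l\ge1$. It is enough to approximate $\Psi(u)+\sqrt2Z$, since we can apply that result to $\sqrt2\Psi$ and rescale.

**Step 1: a noisy copy of $u$.** Apply the induction hypothesis with $\Phi$ in place of $\Psi$ and with $(l-1,k-l,\eta^l)$ in place of $(l,k,\omega)$. It produces $y$, which can be coupled with a standard Gaussian $Z_0$ so that
$$\|y-u-Z_0\|\lesssim\eta^k\Gamma+E.\tag{5}$$
The server also draws an independent standard Gaussian $\zeta_0$ in the output space of $\Psi$.

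**Step 2: a flow that preserves Gaussian measure.** Drop the index $\iota$ from the coefficients of $\Psi$. For $\varrho\in[0,1]$, define
$$\Psi^\varrho(z)=\mathbb E_\iota\big[b\otimes\phi_{t-\varrho^2|a|^2}(w+a^\top(u+\varrho z))\big],$$
$$\Xi(z,\zeta)=\int_0^1\mathbb E_\iota\big[a\otimes\nabla\phi_{t-\varrho^2|a|^2}(w+a^\top(u+\varrho z))\,b^\top\zeta\big]\,d\varrho .$$
Then $\Psi^0=\Psi(u)$ and $\Psi^\varrho(z)=\mathbb E\,\Psi^1(\varrho z+\sqrt{1-\varrho^2}Z)$. This is the Ornstein–Uhlenbeck semigroup, so
$$(z\cdot\nabla-\operatorname{div}\nabla)\Psi^\varrho=\varrho\,\partial_\varrho\Psi^\varrho .$$
Since $\nabla\phi_t$ is symmetric, $\Xi=\int_0^1\varrho^{-1}\nabla_z\langle\zeta,\Psi^\varrho(z)\rangle\,d\varrho$. It follows that
$$\langle z,\Xi\rangle-\operatorname{div}_z\Xi=\langle\zeta,\Psi^1(z)-\Psi(u)\rangle .$$
Thus the flow
$$\dot Z_s=-\Xi(Z_s,\zeta_s),\qquad\dot\zeta_s=\Psi^1(Z_s)-\Psi(u)\tag{6}$$
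has zero divergence with respect to standard Gaussian measure. Its field is smooth with linear growth, so it preserves that measure. Starting it at $(Z_0,\zeta_0)$ gives
$$\zeta_0+\int_0^1\Psi^1(Z_s)\,ds=\Psi(u)+\zeta_1\sim\mathcal N(\Psi(u),I).\tag{7}$$

**Step 3: discretization.** Let $\beta\lesssim\alpha$ be a positive bound on the weight of $\Psi$. In $\Xi$, replace each product $\nabla\phi_{t'}(x)\,b^\top\zeta$ by $\beta H(x,b^\top\zeta/\beta)$, using order $k$, step $h=\eta^l$ and $\varsigma=|b|/\beta$. Call the result $\tilde\Xi$. It is a layer in $(u,z,\zeta)$ of gain $\lesssim\eta^l$ and weight $\lesssim\alpha\omega/h\le\alpha\eta$.

With this replacement, the field in (6) is 1-Lipschitz. Along the exact flow, $Z_s$ and $\zeta_s$ are independent standard Gaussians. Proposition D.1 therefore bounds the root-mean-square change in the field by $C\eta^k\sqrt d$. The exact flow has root-mean-square speed at most $\sqrt d$.

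Let $(\tilde Z_i,\tilde\zeta_i)$ be the Euler iterates of the modified field, started at $(y-u,\zeta_0)$. Use step $1/n'$, where $n'\in[\eta^{-k},2\eta^{-k})$ is a power of two. Gronwall's inequality and (5) give $\|\tilde Z_i-Z_{i/n'}\|\lesssim\eta^k\Gamma+E$. Since $\Psi^1$ has Lipschitz constant $\lesssim\omega$,
$$\Big\|\frac1{n'}\sum_{i<n'}\Psi^1(\tilde Z_i)-\int_0^1\Psi^1(Z_s)\,ds\Big\|\lesssim\omega\eta^k\Gamma+E.\tag{8}$$

**Step 4: the gain has decreased.** Write $\tilde Z_i=y-u+\eta\chi_i'$ and $\tilde\zeta_i=\zeta_0+\chi_i''$. Every argument of $\phi$ in the Euler recursion has the form
$$w+a^\top\big((1-\varrho)u+\varrho y+\varrho\eta\chi_i'\big)+jh\,b^\top(\zeta_0+\chi_i'')/\beta .$$
The server knows $y$ and $\zeta_0$. So the recursion for $\chi_i=(\chi_i',\chi_i'')$ is given by a known layer in $(u,\chi_i)$, of gain $\lesssim\eta^l$. Its weight is $\lesssim\alpha$, because $\tilde\Xi/\eta$ has that weight. Proposition D.2 gives a layer $\Phi'$ with fixed point $u'$.

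In $\Psi^1(\tilde Z_i)$ we have $\varrho=1$ and $j=0$, so the argument is $w+a^\top y+\eta a^\top\chi_i'$. Hence the average in (8) equals $\Psi'(u')$ for a layer $\Psi'$ of weight $\lesssim\alpha$ and gain $\lesssim\omega\eta$.

For any unit coefficient vector $e$, we have $\|e^\top\zeta_0\|=\sqrt d$ and, by (5), $\|e^\top y\|\lesssim\Gamma$. So $\Phi'$ and $\Psi'$ have root-mean-square size $\lesssim\Gamma$.

Conditionally on $(y,\zeta_0)$, apply the induction hypothesis to $(\Phi',\Psi')$ with parameters $(l,k-1,\omega\eta)$, and add $\zeta_0$ to its output. By (7) and (8), the result is within $\mathcal W$-distance $\lesssim\omega\eta^k\Gamma+E$ of $\Psi(u)+\zeta_1+Z$, as required. The recursion has bounded depth and makes two calls at each level, so the number of queries is bounded. ∎

### D.3 Removing the added noise

*Proof of Lemma 4.2.* Put $E=\nu(\bar\sigma+\Gamma)$. By causality, the map $X\mapsto W=X-\Phi(X)$ has unit Jacobian. Hence $\pi_\Phi$ has density proportional to $e^{-|X|^2/2+\psi(X)}$, where
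$$\psi(X)=\tfrac12|X|^2-\tfrac12|W|^2,\qquad\nabla\psi(X)=\Phi(X)+\nabla\Phi(X)^\top W .$$

**Step 1: an exact sampler.** Let $X\sim\pi_\Phi$, $y_0=0$ and $y_{j+1}=y_j+2^jX+2^{j/2}Z_j$, with independent Gaussians $Z_j$. Put $c_j=2^{-j}y_j$ and $\lambda=2^{-j/2}$. By Bayes' rule, given $c_0,\dots,c_j$, we have $X=c_j+\lambda\xi$, where $\xi$ has density proportional to
$$\exp\big(-\tfrac12|\xi|^2+\psi(c_j+\lambda\xi)\big).\tag{9}$$
So $c_j$ is a Markov chain with transition $c_{j+1}=c_j+\frac\lambda2(\xi+Z)$. At any stage, a draw of $c_j+\lambda\xi$ has law $\pi_\Phi$.

We construct an approximate chain $\hat c_j$ with $\hat c_0=0$. Write $\mathcal K_j=\mathrm{KL}(\hat c_j\|c_j)$ and $\Gamma_j=\Gamma+\sqrt{\mathcal K_j}$.

**Step 2: moments.** For the analysis, draw $\xi$ from (9) with $\hat c_j$ in place of $c_j$, and set $X=\hat c_j+\lambda\xi$. The pair $(\hat c_j,X)$ has relative entropy $\mathcal K_j$ with respect to its exact counterpart.

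Define $Z'$ by $\xi=\lambda X-\sqrt{1-\lambda^2}Z'$, taking an independent Gaussian when $j=0$. In the exact chain, $(W,Z')$ is standard Gaussian. By (F1), in our chain it is within $\mathcal W$-distance $\sqrt{2\mathcal K_j}$ of standard Gaussian. Combining this with (4) and $X=W+\Phi(X)$ gives, for every unit $e\in\mathbb R^D$,
$$\|\Phi(X)\|+\|e^\top X\|+\|e^\top\xi\|+\|e^\top\hat c_j\|\lesssim\Gamma_j.\tag{10}$$

**Step 3: a diffusion for (9).** Given $\hat c_j$, run the stationary underdamped Langevin diffusion for (9), with velocity $V$. Its force is smooth with linear growth. Track $Y=\Phi(X)$ as a separate variable. Then $z=(\xi,V,Y)$ satisfies
$$\begin{aligned}
d\xi&=V\,ds,\\
dV&=\big(-\xi-V+\lambda\Phi(X)+\lambda\nabla\Phi(X)^\top(X-Y)\big)ds+\sqrt2\,d\mathbf B_s,\\
dY&=\big(-Y+\Phi(X)+\lambda\nabla\Phi(X)V\big)ds .
\end{aligned}$$
Write the drift as $\mathsf Dz+\Theta^*(z)$, where $\mathsf Dz=(V,-\xi-V,-Y)$. The $3\times3$ matrix $\mathsf D$ is diagonalizable, and its eigenvalues have real part at most $-\frac12$. Hence $e^{s\mathsf D}$ contracts by $e^{-s/2}$ in a norm equivalent to $|\cdot|$ up to an absolute constant.

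Let $\beta\lesssim\alpha$ be a positive bound on the gain and weight of $\Phi$, and put $x=w+a^\top X$. The two Hessian terms are
$$\nabla\Phi(X)^\top(X-Y)=\mathbb E_\iota[a\otimes\nabla\phi_1(x)\,b^\top(X-Y)],\qquad\nabla\Phi(X)V=\mathbb E_\iota[b\otimes\nabla\phi_1(x)\,a^\top V].$$
Replace each product $\nabla\phi_1(x)v$ by $\beta H(x,v/\beta)$, using order $r$, step $\alpha$, and $\varsigma=|b|/\beta$ or $|a|/\beta$ respectively. This turns $\Theta^*$ into a layer $\Theta$ of gain and weight $\lesssim\alpha$. We claim that, along the stationary process,
$$\|\Theta(z)-\Theta^*(z)\|\lesssim\alpha^r\sqrt d+\alpha\sqrt{\mathcal K_j}.\tag{11}$$

For the second Hessian term, $V$ is standard Gaussian and independent of $X$, so Proposition D.1 applies directly.

For the first, $X-Y=W$. Fix $\iota$ and cut the rows between the supports of $a$ and $b$. By causality, $x$ depends only on the rows of $W$ before the cut, and $b^\top W$ depends only on the rows after it. Given the earlier rows, the later rows have expected relative entropy at most $\mathcal K_j$ with respect to standard Gaussian measure. Applying (F1) conditionally, together with both claims of Proposition D.1, proves (11).

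**Step 4: one transition.** Let $O_s=\int_0^se^{(s-s')\mathsf D}(0,\sqrt2\,d\mathbf B_{s'},0)$. The server can sample this Gaussian process on a grid. With $h=s_0/n'\le1$, set
$$\chi_0=0,\qquad\chi_{i+1}=e^{h\mathsf D}\chi_i+h\,\Theta(O_{ih}+\chi_i).$$
By (10), $\|z_s\|+\|\Theta^*(z_s)\|\lesssim\sqrt D\,\Gamma_j$. Increments of $z$ over time at most $h$ therefore have root mean square $\lesssim\sqrt{Dh}\,\Gamma_j$.

Compare the recursion with the variation-of-constants formula for $z_s-O_s$, in the contracting norm. Since $\Theta$ has Lipschitz constant $\lesssim\alpha^2$, each step multiplies the previous error by at most $1-h/4$. Each step also adds error $\lesssim h(\|\Theta(z)-\Theta^*(z)\|+\sqrt{Dh}\,\Gamma_j)$. Thus
$$\|z_{s_0}-O_{s_0}-\chi_{n'}\|\lesssim(e^{-s_0/4}+\sqrt h)\sqrt D\,\Gamma_j+\alpha^r\sqrt d+\alpha\sqrt{\mathcal K_j}.$$
Choose $s_0=C\log\kappa$ and a power of two $n'\le\kappa^C$ so that the first term is at most $\alpha^r\Gamma_j$.

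Proposition D.2, with the variable $u$ omitted, gives a layer $\Phi'$ with fixed point $u'$. The $\xi$-component of $\chi_{n'}$ equals $\mathsf Ru'=\mathsf R\Phi'(u')$ for a known matrix $\mathsf R$. Both $\Phi'$ and $\sqrt2\,\mathsf R\Phi'$ have gain and weight $\lesssim\alpha$. Their root-mean-square size is $\lesssim\Gamma_j$, by (10) and because $\|e^\top O_s\|\le C\sqrt d$ for unit $e$.

Apply Proposition D.3 to these two layers, conditionally on $(\hat c_j,O)$, and add $\sqrt2$ times the $\xi$-component of $O_{s_0}$. The result $\hat Y$ approximates $\sqrt2\xi+Z$. Given $\hat c_j$, the $\mathcal W$-distance between the two laws has root mean square $\lesssim\alpha^r\Gamma+E+\alpha\sqrt{\mathcal K_j}$.

The server uses $(\hat Y+Z)/\sqrt2$ in place of $\xi+Z$ to form $\hat c_{j+1}$. By (F2) and the chain rule,
$$\mathcal K_{j+1}\le(1+\alpha)\mathcal K_j+C\log^C(\kappa)\,(\alpha^r\Gamma+E)^2,$$
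with constants independent of $j$. For $j=\mathcal O(\log\kappa)$, it follows that $\mathcal K_j\lesssim(\alpha^r\Gamma+E)^2$ and $\Gamma_j\lesssim\Gamma$.

**Step 5: the last draw.** Stop at the first $j$ with $\lambda D\le\alpha^{2r}$, and output $\hat X=\hat c_j+\lambda Z$. Put $f(\xi)=\psi(\hat c_j+\lambda\xi)-\psi(\hat c_j)$. Since $|\nabla\psi(X)|\le2|\Phi(0)|+3|X|$,
$$|f(\xi)|\le C\lambda\big(|\xi|^2+|\hat c_j|^2+|\Phi(0)|^2\big).$$
The relative entropy of $Z$ with respect to (9) is therefore
$$\log\mathbb E_Ze^{f(Z)}-\mathbb E_Zf(Z)\le C\lambda\big(Dd+|\hat c_j|^2+|\Phi(0)|^2\big).$$
By (10), its expectation is $\lesssim\alpha^{2r}\Gamma^2$. The chain rule and data processing complete the proof. ∎

## E Proof of Theorem 4.3

### E.1 One epoch

An epoch has $N/n=J\sqrt\kappa/\alpha$ blocks, each taking a fixed number of at most $C\log\kappa$ rounds. Let $K_1\lesssim\kappa^{1/2+\varepsilon/2}$ be its number of rounds, and put $T_1=K_1\tau$. Our parameters satisfy
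$$\frac Nn\nu^2\lesssim\frac\kappa{MT_1},\qquad\frac Nn\alpha^{2r}\lesssim\frac1\kappa,\qquad\frac Nn\alpha^2\lesssim\sqrt\kappa.\tag{12}$$

**Lemma E.1.** There is $\Lambda_1\lesssim1$ such that, if $MT_1\ge\Lambda_1\kappa$ and $\kappa\bar\sigma^2\le dMT_1$, then
$$\mathbb E\,U(\bar x)\le(1-2\gamma)U(x_{\rm in})+\Lambda_1d .$$
Moreover, each client uploads at most $\Lambda_1(1+\sqrt\kappa/M)(U(x_{\rm in})+d)+CK_1$ expected bits.

**Proposition E.2.** Given the past, the reference law of the inner variables of the block $(i_0,i_0+n]$ is $\pi_\Phi$ for a causal layer $\Phi$. This layer has $D\le2n$, $t_\iota=1$, gain at most $\alpha$, weight at most $\alpha\sqrt J$, and size at most $2\sqrt{\mathcal E_{i_0}}+\sqrt d$.

*Proof of Proposition E.2.* An inner variable has $2^{j+1}\le n$. So $I_{ij}$ lies inside the block, and only levels $0,\dots,\log_2n$ take part in inner exchanges. By Proposition C.1, these levels have $\tilde p_j=p_j$ at time $i_0$.

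An exchange, with its discarded difference retained, is an orthogonal map. Throughout the block, $\tilde p_0$ is therefore a combination of those initial momenta and of earlier inner variables, with a unit coefficient vector. Thus $x_\iota=w_\iota+a_\iota^\top X$, where
$$|a_\iota|\le\alpha,\qquad|w_\iota-x_{i_0}|^2\le2\alpha^2\big(\mathcal E_{i_0}-\bar U(x_{i_0})\big).$$
Take $\iota$ uniform in the block and $(b_\iota)_{ij}=-\frac\alpha{\sqrt2}\mathbf 1\{\iota\in I_{ij}\}$. Then (2) reads $X=W+\Phi(X)$. The vector $a_\iota$ involves only times before $\iota$, and $b_\iota$ involves only times from $\iota$ on, so $\Phi$ is causal. The size bound follows from $|\phi(x)|\le\sqrt{2\bar U(x)}+\sqrt d$. ∎

*Proof of Lemma E.1.* All variables have finite second moments, by induction over blocks using Lemma 4.2 and (F1). By Proposition E.2 and (12), every block has $\mathbb E\,\Gamma^2\lesssim\bar{\mathcal E}+d$.

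**Relative entropy.** We bound $\mathcal R$ by the chain rule. Lemma 4.2 covers the inner variables.

An outer variable equals $(A_{ij}+e_{ij})/\sqrt2+Z$, where $e_{ij}$ is the sampling error averaged over clients. By convexity of relative entropy, the outer variables contribute at most $\frac14\sum\mathbb E|e_{ij}|^2$. Each $e_{ij}$ is a sum of martingale differences, one for each block that meets $I_{ij}$. Each difference has second moment at most $\nu^2(\bar\sigma^2+2\bar{\mathcal E}+d)$, and each block meets at most $2J$ outer intervals. Using (12), we obtain
$$\mathcal R\lesssim d+\Big(\frac1\kappa+\frac\kappa{MT_1}\Big)(\bar{\mathcal E}+d).$$

For $\Lambda_1$ large enough, the coefficient of $\bar{\mathcal E}$ is at most $\gamma/2$. Lemma 4.1 then gives
$$(1-2\gamma)\bar{\mathcal E}\le\bar U(x_{\rm in})+C\log^C(\kappa)\,d.\tag{13}$$
The first claim follows from Lemma 4.1, the inequality $1-4\gamma\le(1-2\gamma)^2$, and $|\bar U-U|\le d/2$.

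**Bits.** Every transmitted array is a signal common to all clients plus that client's sampling error. By Lemma 3.1, we may bound their costs separately. Each message also costs $\mathcal O(1)$ bits.

By (3), the martingale bound above and (12), the sampling errors cost
$$\lesssim\frac Nn\nu^2(\bar\sigma^2+\bar{\mathcal E}+d)\lesssim\bar{\mathcal E}+d .$$
The signals in the queries cost $\lesssim\frac Nn\alpha^2(\bar{\mathcal E}+d)/M\lesssim\sqrt\kappa(\bar{\mathcal E}+d)/M$.

For an outer signal, put $\ell=\delta|I_{ij}|$. The triangle inequality gives $\mathbb E|A_{ij}|^2\le2\ell^2\bar{\mathcal E}$. Since $A_{ij}$ is a difference of two total momenta, also $\mathbb E|A_{ij}|^2\le8(J+1)\bar{\mathcal E}$. The geometric mean of these bounds is $\lesssim\ell\bar{\mathcal E}$. The lengths $\ell$ sum to at most $2JN\delta\lesssim\sqrt\kappa$, so the outer signals cost $\lesssim\sqrt\kappa\,\bar{\mathcal E}/M$. The second claim now follows from (13). ∎

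### E.2 Lowering the temperature

*Proof of Theorem 4.3.* Put $K_0=K_1/\gamma\le C\kappa^{1/2+\varepsilon}$, so that $T_1=\gamma T/S$. Define
$$\Delta_e=(1-\gamma)^e\Delta+\frac{\Lambda_1\sigma^2}{\gamma\mu MT_1},\qquad\theta_e=\frac{\gamma\Delta_e}{\Lambda_1d}.$$
For $\Lambda\ge\Lambda_1/\gamma$, the assumption $MT\ge\Lambda S\kappa$ gives $MT_1\ge\Lambda_1\kappa$. Also $\kappa\bar\sigma^2=\sigma^2/(\mu\theta_e)\le dMT_1$. So Lemma E.1 applies in every epoch.

If the expected gap before epoch $e$ is at most $\Delta_e$, then afterwards it is at most
$$(1-2\gamma)\Delta_e+\theta_e\Lambda_1d=(1-\gamma)\Delta_e\le\Delta_{e+1}.$$
Induction over the $S/\gamma$ epochs gives the error bound. In every epoch, $\mathbb E\,U(x_{\rm in})\le\Delta_e/\theta_e=\Lambda_1d/\gamma$. Summing the bit bounds of Lemma E.1 gives the communication bound.

Finally, suppose the server has oracle access. It forms its own array $v_0$ as a client would and broadcasts it. The clients encode $v_m-v_0$, and the server adds $v_0$ back. The law of the iterates is unchanged, and the common signal cancels from every message. The signals were the only source of the term $\sqrt\kappa/M$. ∎

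## F Discussion

For homogeneous strongly convex problems with $M\ge\sqrt\kappa$, high dimension and a sufficient sample budget, there is no polynomial trade-off between speedup, rounds and uplink bits.

The result leaves a factor $\kappa^\varepsilon$ in the rounds, and logarithmic factors in the speedup and the bits. Its constants and logarithmic exponents grow rapidly as $\varepsilon\to0$, and the encoder can take time exponential in the message length. FedTQ is therefore a complexity result and is not yet a practical method. We do not know whether $\tilde{\mathcal O}(\sqrt\kappa)$ rounds suffice with the same number of bits. Our analysis does not cover heterogeneous data or a restricted downlink.

## References

- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
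- Chan, Shi, Song (2011). Private and continual release of statistics. *ACM TISSEC*.
- *Do Compress, Feel Uncompressed: Aggressive Communication Compression via Double Momentum* (2026). arXiv:2612.32490.
- Dwork, Naor, Pitassi, Rothblum (2010). Differential privacy under continual observation. *STOC*.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Gao, Rodomanov, Rack, Stich (2025). Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427.
- Haddadpour, Kamani, Mokhtari, Mahdavi (2021). Federated learning with compression: unified analysis and sharp guarantees. *AISTATS*.
- Harsha, Jain, McAllester, Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory*.
- He, Huang, Chen, Yin, Yuan (2023). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
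- Hegazy, Leluc, Li, Dieuleveut (2024). Compression with exact error distribution for federated learning. *AISTATS*.
- Kairouz, McMahan, Song, Thakkar, Thakurta, Xu (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.
- Li, Kovalev, Qian, Richtárik (2020). Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*.
- Lowe (1999). An alternative approach to dissipative particle dynamics. *Europhysics Letters*.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Manuscript, cited from memory.
- Reisizadeh, Mokhtari, Hassani, Jadbabaie, Pedarsani (2020). FedPAQ: a communication-efficient federated learning method with periodic averaging and quantization. *AISTATS*.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.
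- Youn, Kumar, Abernethy (2022). Accelerated federated optimization with quantization. *FL-NeurIPS Workshop*.
- Yuan, Ma (2020). Federated accelerated stochastic gradient descent. *NeurIPS*.
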